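# Optimal Capital and Risk Allocations under Linear Frictions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study one-period risk sharing on $L^p$, $p\in[1,\infty]$, when transfers are restricted or costly. The agents have common beliefs and information, the frictions are linear with deterministic coefficients, and each position and each transfer is assessed by a lower semi-continuous law-invariant convex function. We show that every allocation is dominated in concave order, in all positions and transfers at once, by a Lipschitz function of the endowments. The Lipschitz constant is sharp and depends only on the frictions. Optimal allocations therefore exist under a no-free-lunch condition on deterministic transfers. On a network, each position can be chosen increasing in every endowment. For fixed frictions the resulting contracts have metric entropy $O(\varepsilon^{-1}\log\varepsilon^{-1})$, whatever the number of agents, and this order is attained. Finally, suppose that every coalition in a network of $n$ agents meets given two-sided Average Value at Risk budgets on a consolidated basis, at all levels. Then a single allocation meets all individual budgets up to a factor $O(\log^5 n)$. A factor of order $\log n$ can be necessary.

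**Key words:** concave order improvement, law-invariant risk measures, limited fungibility, risk sharing networks, max-flow min-cut.

## 1 Introduction

Risk sharing without frictions is well understood. Filipović and Svindland [10] showed that agents with lower semi-continuous (l.s.c.) law- and cash-invariant convex risk functions on $L^p$ can always share their risk optimally, and that increasing Lipschitz functions of the aggregate endowment suffice. Their work extends Jouini et al. [16] and rests on the comonotone improvement of Landsberger and Meilijson [17]; see also [19, 20]. It has three consequences: an optimum exists, the search for it runs over functions of one variable, and the group behaves like a single consolidated agent.

One motivation in [10] is the limited fungibility of capital within a group. However, the restrictions admitted there concern only the law of each agent's final position. Most frictions concern the *transfers*. Only some pairs of entities may contract, payments are capped or attract capital charges, and a subsidiary may pay out no more than its own surplus. It then matters where a loss occurs, and optimal positions are in general neither comonotone nor functions of the aggregate.

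Blier-Wong and Lauzier [6] prove that the comonotone improvement survives constraints which are stable under risk reduction of the positions. They also show that it fails for constraints as simple as a deductible on an agent's own loss. Other work on frictions restricts the contracts or the preferences. Filipović and Kupper [9] fix finitely many instruments, Bernard et al. [5] optimise among comonotone allocations, and Fogarty et al. [11] minimise variance among linear rules between neighbours. Asimit et al. [2] treat particular risk measures, and Ambrus et al. [1] treat expected utility with capped transfers. We are not aware of a general substitute for the comonotone improvement.

This paper supplies one for arbitrary linear frictions with deterministic coefficients, in one period and with common beliefs and information. We obtain a counterpart of each of the three consequences above.

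*Existence and form.* Every allocation is improved in concave order, simultaneously for all positions and transfers, by a rule from a class $\mathbb B$ which depends only on the frictions. These rules are uniformly Lipschitz. Optimal allocations exist on every $L^p$ under a condition that involves only deterministic transfers. On a network, the optimal positions can be chosen increasing in everybody's endowment. Without frictions we recover the main theorem of [10].

*Complexity.* The rules in $\mathbb B$ are functions of many variables. Nevertheless, their metric entropy is that of functions of one variable, up to a constant depending on the frictions and one logarithm. The logarithm is already needed for two agents and one link.

*Consolidation.* For two-sided Average Value at Risk budgets on a network, consolidated tests of the coalitions determine what can be achieved, up to a factor $O(\log^5 n)$. The factor does not depend on the budgets or on the law of the endowments. The best such factor is at least of order $\log n$, and we do not determine its exact order.

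We use several known ideas. Minimising a strictly convex function over all improvements, and taking the closure of the expected utility optima, is the approach of Carlier et al. [8] to frictionless sharing of random vectors. Lemma 3.1 is a form of classical sensitivity results, see Granot and Veinott [14] and Ben-Tal and Teboulle [4]. Further sources are named where they are used.

Section 2 states the results. Section 3 collects the properties of sharing rules, and section 4 proves the concave order improvement. Sections 5, 6 and 7 complete the proofs of the three theorems. Section 8 gives examples. The appendices contain facts on law-invariant functions and two lemmas on partitions.

## 2 Statement of Main Results

We fix an atomless probability space $(\Omega,\mathcal F,\mathbb P)$ and $p\in[1,\infty]$. The maximum norm on $\mathbb R^N$ is $|\cdot|$, and "increasing" means non-decreasing. For $U,Z\in L^1$ we write $U\succeq_c Z$ if $E[u(U)]\ge E[u(Z)]$ for all concave $u:\mathbb R\to\mathbb R$. For random vectors, $\succeq_c$ is meant coordinate by coordinate.

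There are $N$ *accounts*. An account may be the position of an agent, the amount of a transfer, or the slack in a constraint. A linear subspace $H\subset\mathbb R^N$ describes the admissible bookings.

**Definition 2.1.** An *allocation* of $X\in(L^p)^N$ is a vector $Y\in(L^p)^N$ with $Y-X\in H$ a.s. Given functions $F_1,\dots,F_N:L^p\to(-\infty,\infty]$, we put
$$F(Y)=\sum_{j=1}^N F_j(Y_j),\qquad R(X)=\inf\{F(Y)\mid Y\text{ is an allocation of }X\}.$$
An allocation which attains the infimum is *optimal*.

The frictionless case is $H=\{z\mid\sum_j z_j=0\}$. Then $R(X)$ is the infimal convolution of the $F_j$ at $\sum_jX_j$.

Our main example is a *network*. It consists of a set $V$ of $n$ agents and a finite set $\mathcal E$ of links, each joining two distinct agents and oriented for bookkeeping. The accounts are $V\cup\mathcal E$, we set $X_e=0$ for $e\in\mathcal E$, and
$$H=\Big\{z\ \Big|\ z_v=\sum_{e\text{ into }v}z_e-\sum_{e\text{ out of }v}z_e\ \text{ for all }v\in V\Big\}.$$
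Thus $Y_e$ is the signed payment along $e$, and $Y_v$ is the final position of $v$. The function $F_e$ may express a cap, a premium loading or a capital charge. Further linear constraints, with random right-hand sides, are obtained by adding accounts (example 8.2).

**Definition 2.2.** Let $w_1,\dots,w_N:\mathbb R\to\mathbb R$ be strictly convex with $w_j(t)/|t|\to\infty$ as $|t|\to\infty$. The associated *Borch rule* (after [7]) is
$$f^w(x)=\operatorname{argmin}\Big\{\sum_j w_j(y_j)\ \Big|\ y\in x+H\Big\},\qquad x\in\mathbb R^N.$$
We denote by $\mathbb B$ the closure of the set of Borch rules under locally uniform convergence.

Let $\mathbb R^J$ be the space of vectors which vanish outside $J\subset\{1,\dots,N\}$. We call $J$ a *basis* if $\mathbb R^N=H\oplus\mathbb R^J$, and then write $\Pi_J$ for the projection onto $\mathbb R^J$ along $H$. Let $\kappa$ be the largest operator norm of these finitely many projections.

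For existence we need to exclude a free lunch from deterministic bookings:

**(C)** If $z\in H$ and $F(y+z)\le F(y)$ for all $y\in\mathbb R^N$, then $F(y+z)=F(y)$ for all $y\in\mathbb R^N$.

**Theorem 2.3.** *Let $H$ be any subspace of $\mathbb R^N$.*

*(i) Every $f\in\mathbb B$ satisfies $f(x)-x\in H$ and*
$$f(x)-f(x')\in\operatorname{conv}\{\Pi_J(x-x')\mid J\text{ is a basis}\}.\tag{2.1}$$
*In particular, $f$ is $\kappa$-Lipschitz.*

*(ii) For every allocation $Y$ of $X\in(L^1)^N$ there is $f\in\mathbb B$ with $f(X)\succeq_c Y$.*

*(iii) Let $F_1,\dots,F_N$ be proper l.s.c. law-invariant convex functions on $L^p$ satisfying (C). Then $R$ is proper, l.s.c. and convex, and $R(X)$ depends only on the law of $X$. Every $X\in(L^p)^N$ has an optimal allocation $f(X)$ with $f\in\mathbb B$.*

Without frictions the bases are the singletons. Then (2.1) says that the $f_j$ are increasing functions of $\sum_jx_j$, and cash-invariance implies (C). This gives theorem 2.5 of [10]. The constant $\kappa$ and the closed class $\mathbb B$ cannot be reduced (remark 4.2), and (C) cannot be dropped (example 8.3).

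**Corollary 2.4.** *On a network, let all $F_j$ be proper, l.s.c., law-invariant and convex. Suppose that $F_v(Z+m)=F_v(Z)-m$ for all agents $v$, all $Z\in L^p$ and all $m\in\mathbb R$. Suppose also that for each link the function $m\mapsto F_e(m)$ on $\mathbb R$ is either constant or tends to $\infty$ as $|m|\to\infty$. Then every endowment $X\in(L^p)^V$ has an optimal allocation $f(X)$ such that each $f_v$, $v\in V$, is increasing in every endowment, $\sum_vf_v(x)=\sum_vx_v$, and*
$$|f_j(x)-f_j(x')|\le\sum_{v\in V}|x_v-x'_v|\qquad\text{for all }j\in V\cup\mathcal E,\ x,x'\in\mathbb R^V.$$

So frictions destroy comonotonicity but preserve its incentive content: no agent gains from a larger loss anywhere in the network.

Next, let $\mathbb B_0=\{f\in\mathbb B\mid f(0)=0\}$. Let $\mathcal N(\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$, in the uniform distance on $[-1,1]^N$, which cover $\mathbb B_0$. A vector in $H\setminus\{0\}$ is *elementary* if its support is minimal among such vectors.

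**Theorem 2.5.** *There is a constant $C_H$ such that*
$$\log\mathcal N(\varepsilon)\le C_H\,\varepsilon^{-1}\log\varepsilon^{-1},\qquad 0<\varepsilon\le 1/2.$$
*Suppose that $H$ has an elementary vector with at least three non-zero entries, as every network with a link does. Then $\log\mathcal N(\varepsilon)\ge c\,\varepsilon^{-1}\log\varepsilon^{-1}$ for some $c>0$ and all small $\varepsilon$.*

For comparison, bounded Lipschitz functions of $n$ variables have entropy of order $\varepsilon^{-n}$. A statistical consequence is given in example 8.4.

For $Z\in L^1$ let $Z^*$ be the decreasing rearrangement of $|Z|$, extended by zero on $(1,\infty)$, and put
$$K(t,Z)=\int_0^tZ^*(r)\,dr.$$
For $0<t\le1$ this equals $t\,\mathrm{AVaR}_t(-|Z|)$. Each $K(t,\cdot)$, $t>0$, is a norm on $L^1$. A *budget* is a continuous increasing concave function $\varphi$ on $[0,1]$ with $\varphi(0)=0$.

Consider a network with a budget $\varphi_j$ on every account. For $S\subset V$ let $X(S)=\sum_{v\in S}X_v$, and let $\partial S$ be the set of links with exactly one end in $S$. If some allocation satisfies $K(\cdot,Y_j)\le\varphi_j$ for all $j$, the triangle inequality gives the *coalition test*
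$$K(t,X(S))\le\sum_{v\in S}\varphi_v(t)+\sum_{e\in\partial S}\varphi_e(t)\qquad\text{for all }S\subset V,\ t\in[0,1].\tag{2.2}$$

**Theorem 2.6.** *There are absolute constants $c,C>0$ with the following properties.*

*(i) If a network has $n\ge2$ agents and $X\in(L^1)^V$ satisfies (2.2), then there is $f\in\mathbb B$ with*
$$K(t,f_j(X))\le C(\log n)^5\,\varphi_j(t)\qquad\text{for all }j\in V\cup\mathcal E,\ t\in[0,1].$$

*(ii) For infinitely many $n$ there are a network, budgets and endowments satisfying (2.2) for which no allocation meets the budgets $c(\log n)\varphi_j$.*

For budgets linear in $t$, that is, for caps, Gale's theorem [13] gives the factor one. For budgets proportional to a single function, the oblivious routing of Räcke [21] gives $O(\log n)$. For general budgets, that method yields a different allocation for each level $t$. Theorem 2.6 provides one allocation for all levels.

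## 3 Preliminaries on Sharing Rules

We say that $z$ *conforms* to $d$ if $z_jd_j>0$ whenever $z_j\ne0$.

**Lemma 3.1.** *Theorem 2.3 (i) holds.*

*Proof.* Both assertions are preserved under limits, so let $f=f^w$. Then $f(x)-x\in H$ by definition. Put $y=f(x)$, $y'=f(x')$ and $d=y-y'$.

Suppose that some $z\in H\setminus\{0\}$ conforms to $d$. For small $\epsilon>0$, strict convexity gives
$$w_j(y_j-\epsilon z_j)+w_j(y'_j+\epsilon z_j)<w_j(y_j)+w_j(y'_j)\qquad\text{whenever }z_j\ne0.$$
Summing over $j$ contradicts the minimality of $y$ and $y'$. So there is no such $z$.

We show by induction on the size of the support that every $d$ with this property lies in $\operatorname{conv}\{\Pi_Jd\}$. This suffices, since $\Pi_J(y-y')=\Pi_J(x-x')$.

If no non-zero vector of $H$ is supported in $\operatorname{supp}d$, then $\operatorname{supp}d$ extends to a basis $J$, and $d=\Pi_Jd$. Otherwise let $z$ be such a vector. Neither $z$ nor $-z$ conforms to $d$, so the products $z_jd_j$ take both signs. Move from $d$ in the directions $z$ and $-z$ until, in each case, a further coordinate first vanishes. We obtain vectors $d^+,d^-\in d+H$ of smaller support, and $d$ lies on the segment between them. A vector which conforms to $d^\pm$ also conforms to $d$. Hence the induction hypothesis applies to $d^\pm$, and $\Pi_Jd^\pm=\Pi_Jd$. $\square$

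In particular, $f(X)$ is an allocation of $X$ for all $f\in\mathbb B$ and $X\in(L^p)^N$.

**Lemma 3.2.** *Let $X^k\to X$ in $(L^1)^N$, and let $f^k\in\mathbb B$ be such that $E[f^k(X^k)]$ is bounded. Then there is $f\in\mathbb B$ such that $f^k(X^k)\to f(X)$ in $(L^1)^N$ along a subsequence.*

*Proof.* The sequence $|f^k(0)|\le|E[f^k(X^k)]|+\kappa E|X^k|$ is bounded. By the Arzelà–Ascoli theorem, a subsequence of $(f^k)$ converges locally uniformly to some $f\in\mathbb B$. We have
$$|f^k(X^k)-f(X)|\le\kappa|X^k-X|+|f^k(X)-f(X)|,$$
and the last term tends to zero in $L^1$ by dominated convergence. $\square$

## 4 Concave Order Improvement under Frictions

Recall that
$$U\succeq_cZ\iff E[U]=E[Z]\ \text{ and }\ E[(U-c)^+]\le E[(Z-c)^+]\ \text{ for all }c\in\mathbb R.\tag{4.1}$$

**Proposition 4.1.** *Theorem 2.3 (ii) holds.*

*Proof.* **Step 1.** Suppose that $X$ and $Y$ are measurable with respect to a finite $\sigma$-algebra $\mathcal G$. Let $\mathcal Y$ be the finite-dimensional affine space of $\mathcal G$-measurable allocations of $X$, and let $C_j$ be the finite set of values of $Y_j$. For $Z\in\mathcal Y$ consider the constraints
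$$E[(Z_j-c)^+]\le E[(Y_j-c)^+],\quad E[(c-Z_j)^+]\le E[(c-Y_j)^+]\qquad(c\in C_j,\ j\le N).\tag{4.2}$$

They imply $Z\succeq_cY$. Indeed, taking for $c$ the extreme points of $C_j$ gives $\min C_j\le Z_j\le\max C_j$ and then $E[Z_j]=E[Y_j]$. Between neighbouring points of $C_j$, the function $c\mapsto E[(Y_j-c)^+]$ is affine and $c\mapsto E[(Z_j-c)^+]$ is convex. Hence (4.1) holds.

Let $\hat Z$ minimise $\sum_jE[Z_j^2]$ over $\mathcal Y$ subject to (4.2). It exists because $Y$ is feasible. Each constraint in (4.2) has the form $\max_ia_i(Z)\le0$ with finitely many affine functions $a_i$. A solvable convex program with a finite-valued objective and finitely many affine constraints has Kuhn–Tucker multipliers [23, corollary 28.2.2]. If $\lambda_i\ge0$ are the multipliers belonging to one constraint of (4.2), then
$$\sum_i\lambda_ia_i\le\Big(\sum_i\lambda_i\Big)\max_ia_i,$$
with equality at $\hat Z$ by complementary slackness.

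Therefore $\hat Z$ minimises $\sum_jE[w_j(Z_j)]$ over all of $\mathcal Y$, where
$$w_j(t)=t^2+\sum_{c\in C_j}\big(\lambda_{jc}(t-c)^++\mu_{jc}(c-t)^+\big)$$
for suitable $\lambda_{jc},\mu_{jc}\ge0$. This problem splits over the atoms of $\mathcal G$. Thus $\hat Z=f^w(X)$, and $f^w(X)\succeq_cY$.

**Step 2.** In general, choose finite $\sigma$-algebras $\mathcal G_k$ with $X^k=E[X\mid\mathcal G_k]\to X$ in $L^1$. Since $H$ is a subspace, $E[Y\mid\mathcal G_k]$ is an allocation of $X^k$. Step 1 and Jensen's inequality give $f^k\in\mathbb B$ with
$$f^k(X^k)\succeq_cE[Y\mid\mathcal G_k]\succeq_cY.$$
In particular $E[f^k(X^k)]=E[Y]$, so lemma 3.2 applies. The conditions (4.1) pass to the $L^1$-limit $f(X)$. $\square$

**Remark 4.2.** Let $X$ be integrable with support $\mathbb R^N$, and let $Y=\Pi_JX$. An allocation which dominates $Y$ vanishes outside $J$, and hence equals $Y$. So $\Pi_J\in\mathbb B$, and $\kappa$ is the best possible constant.

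Next, let $X$ be uniform on a cube, and let $Y=f^w(X)$. An allocation $Z\succeq_cY$ satisfies $\sum_jE[w_j(Z_j)]\le\sum_jE[w_j(Y_j)]$, so again $Z=Y$. Letting the cube grow shows that every closed class of continuous rules with property (ii) of theorem 2.3 contains $\mathbb B$.

## 5 Proof of Theorem 2.3

It remains to prove (iii). By (A.1) we have $F(E[Y])\le F(Y)$, so $F$ is finite at some $y^0\in\mathbb R^N$.

**Step 1: neutral bookings.** Let
$$H_0=\{z\in H\mid F(y+z)=F(y)\text{ for all }y\in\mathbb R^N\}.$$
For $z\in H_0$, convexity shows that $F$ is bounded above on the line $y^0+\mathbb Rz$. For $Y\in(L^p)^N$ and $t\in\mathbb R$, lower semi-continuity and convexity then give
$$F(Y+tz)\le\liminf_{k\to\infty}F\big((1-\tfrac1k)Y+\tfrac1k(y^0+ktz)\big)\le F(Y).$$
Since $Y$ and $t$ are arbitrary, equality holds. Thus $H_0$ is a subspace, and adding an element of $H_0$ to any $Y$ leaves $F(Y)$ unchanged.

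**Step 2: compactness.** Let $X^k\to X$ in $(L^p)^N$, and let $Y^k$ be allocations of $X^k$ with $\sup_kF(Y^k)<\infty$. We claim that
$$F(f(X))\le\liminf_kF(Y^k)\qquad\text{for some }f\in\mathbb B.\tag{5.1}$$

Pass to a subsequence along which the lower limit is a limit. By step 1 we may assume that $z^k=E[Y^k-X^k]\in H$ is orthogonal to $H_0$.

Suppose that $(z^k)$ is unbounded. Along a subsequence, $\theta_k=1/|z^k|\to0$ and $\theta_kz^k\to z$, where $z\in H\setminus\{0\}$ is orthogonal to $H_0$. The values $F(E[Y^k])$ are bounded above. So for all $y\in\mathbb R^N$,
$$F(y+z)\le\liminf_kF\big((1-\theta_k)y+\theta_kE[Y^k]\big)\le F(y).$$
By (C) we get $z\in H_0$, a contradiction. Hence $E[Y^k]$ is bounded.

Proposition 4.1 gives $f^k\in\mathbb B$ with $f^k(X^k)\succeq_cY^k$. These vectors have the same means as $Y^k$, and $F(f^k(X^k))\le F(Y^k)$ by (A.1). Lemmas 3.2 and A.1 now give (5.1).

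**Step 3: conclusion.** If $R(X)=\infty$, every $f(X)$ is optimal. Otherwise apply (5.1) with $X^k=X$ and a minimising sequence. In both cases
$$R(X)=\min_{f\in\mathbb B}F(f(X))>-\infty.$$
This formula shows that $R(X)$ depends only on the law of $X$. Lower semi-continuity follows from (5.1), convexity is immediate, and $R(y^0)<\infty$. $\square$

*Proof of corollary 2.4.* We first check (C). Every $z\in H$ has $\sum_vz_v=0$, so adding $z$ does not change $\sum_vF_v$. Each $F_e$ is bounded below on $\mathbb R$. If $F(y^0+kz)\le F(y^0)$ for all $k\in\mathbb N$, it follows that $z_e=0$ whenever $F_e$ is not constant on $\mathbb R$. Hence $z$ leaves $F$ unchanged on $\mathbb R^N$.

Now let $J$ be a basis. A unit flow around a cycle, or along a path between two agents, defines an element of $H$. So the links in $J$ form a forest on $V$, and each of its trees contains at most one agent of $J$.

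Let $h\in\mathbb R^V$ and $d=\Pi_Jh$. Summing the balance equations over a tree with vertex set $T$ gives $d_v\in\{0,h(T)\}$ for $v\in T$. Deleting a link $e\in J$ splits its tree into two parts. One part $S$ contains no agent of $J$, and summing over $S$ gives $d_e=\pm h(S)$. Thus $|d_j|\le\sum_v|h_v|$ for every account, and $d_v\ge0$ for every agent if $h\ge0$. The assertions follow from (2.1) and $f(x)-x\in H$. $\square$

## 6 Proof of Theorem 2.5

**Step 1: upper bound.** We show that finitely many signs determine a Borch rule up to $\varepsilon$. The argument is related to the proximity theorem of Hochbaum and Shanthikumar [15].

We may assume $H\ne\{0\}$. Let $\mathcal C$ be the finite set of elementary vectors with $|c|=1$, and let $\gamma$ be the least modulus of their non-zero entries. We use that every $z\in H$ is a sum of at most $N$ elementary vectors which conform to $z$ [22].

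For $z\in H$, the rule $f^w+z$ is the Borch rule of the functions $w_j(\cdot-z_j)$. Since $f^w(0)\in H$, the Borch rules vanishing at $0$ are dense in $\mathbb B_0$. On the unit cube they are bounded by $\kappa$.

Put $\delta=\gamma\varepsilon/N$ and $\Gamma=\delta\mathbb Z\cap[-\kappa,\kappa]$, and let $w'_j$ denote the right derivative. The *signature* of $w$ is the family of signs of
$$\sum_jc_jw'_j(m_j),\qquad c\in\mathcal C,\ m\in\Gamma^N.\tag{6.1}$$

Let $f^w$ and $f^{\tilde w}$ vanish at $0$. Suppose that $y=f^w(x)$ and $\tilde y=f^{\tilde w}(x)$ satisfy $|\tilde y-y|>\varepsilon$ for some $|x|\le1$. Decomposing $\tilde y-y\in H$, we find $c\in\mathcal C$ and $\lambda>\varepsilon/N$ such that each $\lambda c_j$ lies between $0$ and $\tilde y_j-y_j$. Whenever $c_j\ne0$ we have $|\tilde y_j-y_j|>\delta$, so some $m_j\in\Gamma$ lies strictly between $y_j$ and $\tilde y_j$. Put $m_j=0$ for the other $j$.

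The directional derivative of $\sum_jw_j$ at $y$ in the direction $c$ is non-negative. Strict convexity gives $\sum_jc_jw'_j(m_j)>0$. The same argument at $\tilde y$ in the direction $-c$ gives $\sum_jc_j\tilde w'_j(m_j)<0$. So the signatures differ. Consequently $\mathcal N(\varepsilon)$ is at most the number of signatures.

The expressions (6.1) are $q=|\mathcal C||\Gamma|^N$ linear forms in the $D=N|\Gamma|$ variables $w'_j(m)$. Let $s(q,D)$ be the largest possible number of sign vectors of $q$ forms in $D$ variables. A new form splits a sign cell only if the cell meets its kernel, and then into at most three pieces. Thus
$$s(q,D)\le s(q-1,D)+2s(q-1,D-1),$$
and induction gives $s(q,D)\le(2q+1)^D$. Since $|\Gamma|=O(1/\varepsilon)$, the upper bound follows.

**Step 2: a family of rules.** Let $c$ be elementary with $|c|=1$ and, say, $c_1c_2c_3\ne0$. Extend $\operatorname{supp}c\setminus\{1\}$ to a basis $J$. Then $H\cap\mathbb R^{J\cup\{1\}}=\mathbb Rc$.

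Let $\psi_1,\psi_2,\psi_3$ be increasing homeomorphisms of $\mathbb R$ fixing $0$, with primitives $\Psi_i$. Let $f(x)$ be the unique point $y$ of the line $\Pi_Jx+\mathbb Rc$ with
$$\sum_{i=1}^3\psi_i(y_i/c_i)=0.\tag{6.2}$$
It is the unique minimiser of $\sum_{i\le3}\Psi_i(y_i/c_i)$ on that line. The map $f$ is continuous and $f(0)=0$.

Let $X$ be uniform on the unit cube. An allocation $Z\succeq_cf(X)$ vanishes outside $J\cup\{1\}$, so it lies on the same line as $f(X)$. Comparing the expectations of $\sum_{i\le3}\Psi_i(\cdot/c_i)$ gives $Z=f(X)$. By proposition 4.1, $f$ agrees on the cube with an element of $\mathbb B_0$.

**Step 3: lower bound.** Let $M\in\mathbb N$ and $\delta=1/(3M)$. For each map $\sigma:\{1,\dots,M\}\to\{1,\dots,M\}$ define a rule $f^\sigma$ as in step 2, with the following choices:

- $\psi_1$ has slope $9^{\sigma(i)}/\delta$ on $[3(i-1)\delta,3i\delta]$, and slope $1$ outside $[0,1]$;
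- $\psi_2(t)=-\psi_1(-t)$;
- $\psi_3(-k\delta)=-3^k$ for $k=1,\dots,2M+1$.

Take two different maps, say with $\tau(i)>\sigma(i)$. Put $b=3(i-1)\delta$ and
$$m=\big(b+3\delta,\,-b,\,-(2\sigma(i)+1)\delta\big),\qquad x=(c_1m_1,c_2m_2,c_3m_3,0,\dots,0).$$
Then $|x|\le1$ and $x\in\Pi_Jx+\mathbb Rc$.

For $\sigma$, the sum in (6.2) at $x$ is $3\cdot9^{\sigma(i)}-3^{2\sigma(i)+1}=0$, so $f^\sigma(x)=x$. For $\tau$, the sum at $x-\delta c$ is $9^{\tau(i)}-9^{\sigma(i)+1}\ge0$, so $f^\tau(x)=x-\theta c$ with $\theta\ge\delta$. We have found $M^M$ rules at mutual distance at least $\delta$. Hence $\mathcal N(\varepsilon)\ge M^M$ whenever $\varepsilon<1/(3M)$. $\square$

## 7 Proof of Theorem 2.6

Add a vertex $0$ with $X_0=-X(V)$, and put $W=V\cup\{0\}$. We regard the account of agent $v$ as an edge from $v$ to $0$. Every account $j$ is then an edge $uv$ of a graph on $W$, and an allocation is a random flow with net outflow $X_v$ at each $v\in W$. Since $X(W)=0$, the test (2.2) becomes
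$$K(t,X(S))\le\sum_{j\text{ has exactly one end in }S}\varphi_j(t)\qquad\text{for all }S\subset W.\tag{7.1}$$
We put $\ell=1+\log_2|W|$, $\eta=1/(2|W|)$ and $g(x)=x1_{\{x\ge\eta\}}$. The letter $C$ denotes absolute constants.

**Step 1: duality.** Write $\varphi_j(s)=\int\min(s,t)\,\nu_j(dt)$, where the measure $\nu_j$ on $(0,1]$ is given by $\nu_j((r,1])=\varphi'_j(r+)$. It suffices to prove, for all simple random variables $\pi_v$, $v\in W$, that
$$\sum_vE[\pi_vX_v]\le\alpha\sum_{j=uv}\int K(t,\pi_u-\pi_v)\,\nu_j(dt),\qquad\alpha=C\ell^5.\tag{7.2}$$

To see this, let $\mathcal D_j=\{Z\in L^1\mid K(t,Z)\le\alpha\varphi_j(t)\text{ for }t\le1\}$. This set is closed, convex and uniformly integrable, hence weakly compact. The net outflows of all flows with $Y_j\in\mathcal D_j$ therefore form a weakly compact convex set. If it did not contain $X$, there would be bounded $\pi_v$ with
$$\sum_vE[\pi_vX_v]>\sum_{j=uv}\ \sup_{Z\in\mathcal D_j}E[(\pi_u-\pi_v)Z].$$
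By uniform approximation the $\pi_v$ may be taken simple.

For an edge $j=uv$, write $|\pi_u-\pi_v|=(\pi_u-\pi_v)^*(U)$ with $U$ uniform on $(0,1)$. The variable $Z=\alpha\operatorname{sign}(\pi_u-\pi_v)\varphi'_j(U)$ belongs to $\mathcal D_j$. By Fubini's theorem,
$$E[(\pi_u-\pi_v)Z]=\alpha\int K(t,\pi_u-\pi_v)\,\nu_j(dt).$$
This contradicts (7.2). So some allocation has $Y_j\in\mathcal D_j$ for all $j$. By proposition 4.1 and (A.1) it may be replaced by $f(X)$ with $f\in\mathbb B$.

**Step 2: approximating $\pi$ at resolution $h$.** Fix simple $\pi$. Let $s_k=2^{-k}$, and choose $m$ such that $s_m$ is smaller than the probability of every atom generated by $\pi$. For $h,s>0$ put
$$d_{h,s}(u,v)=\frac{K(s,|\pi_u-\pi_v|\wedge h)}{hs}=\frac1s\int_0^s\min\Big(\frac{(\pi_u-\pi_v)^*(r)}h,1\Big)dr.$$
This is a pseudometric on $W$, and it decreases in both $h$ and $s$. If $d_{h,s}(u,v)<1$, then $\mathbb P(|\pi_u-\pi_v|\ge h)<s$.

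For each $h\in2^{\mathbb Z}$, apply lemma B.2 to $d_{h,s_1}\le\dots\le d_{h,s_m}$. We obtain a random chain of partitions $(\mathcal P^h_k)_{0\le k\le m}$. Its randomness lives on an auxiliary space, with probability $\mathbf P$ and expectation $\mathbf E$. Until step 4 we fix a realisation. If $u,v$ share a cell of $\mathcal P^h_k$, then
$$\mathbb P(|\pi_u-\pi_v|\ge h)\le s_k,\tag{7.3}$$
and for $k=m$ this probability is zero.

With the notation of lemma B.1 for this chain, define
$$Q^h_v=\pi_o+\sum_{S\in\mathcal S,\ S\ni v}(\pi_{a_S}-\pi_{b_S})\,1_{\{|\pi_{a_S}-\pi_{b_S}|\ge h\}}.$$
Without the indicators, the right-hand side would be $\pi_{\bar v}$, which differs from $\pi_v$ by less than $h$. The sum has at most $\ell-1$ terms. Therefore
$$|Q^h_v-\pi_v|\le\ell h.\tag{7.4}$$

Suppose that $u,v$ share a cell of $\mathcal P^h_k$. A set $S\in\mathcal S$ containing exactly one of them has level $k(S)>k$, and there are at most two such sets on each level. By (7.3), the term of $S$ is non-zero with probability at most $s_{k(S)-1}$. Hence
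$$\mathbb P(Q^h_u\ne Q^h_v)\le4s_k.\tag{7.5}$$
Moreover, $Q^h$ is constant on the cells of $\mathcal P^h_m$.

**Step 3: decomposition into coalitions.** For small $h$ we have $Q^h=\pi$, because $\pi$ is simple. For large $h$, $Q^h_v$ does not depend on $v$. So, up to a term independent of $v$, $\pi$ is a finite sum of the differences $D^h=Q^h-Q^{2h}$.

Apply lemma B.1 to the chain of common refinements of $\mathcal P^h_k$ and $\mathcal P^{2h}_k$, and call the resulting family $\mathcal S_h$. The function $D^h$ is constant on the cells of the last partition. Up to a term independent of $v$,
$$D^h_v=\sum_{S\in\mathcal S_h}Z_{h,S}1_S(v),\qquad Z_{h,S}=D^h_{a_S}-D^h_{b_S}.$$
By (7.4) and (7.5),
$$|Z_{h,S}|\le6\ell h,\qquad\mathbb P(Z_{h,S}\ne0)\le8s_{k(S)-1}=16s_{k(S)}.$$
Since $K$ is concave in $t$, we get $E[Z_{h,S}X(S)]\le96\,\ell h\,K(s_{k(S)},X(S))$.

Terms independent of $v$ do not contribute to $\sum_vE[\pi_vX_v]$, because $X(W)=0$. Using (7.1), we conclude that
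$$\sum_vE[\pi_vX_v]\le96\,\ell\sum_{j=uv}\int G_{uv}(t)\,\nu_j(dt),\tag{7.6}$$
where
$$G_{uv}(t)=\sum_hh\sum_{S\in\mathcal S_h\text{ separates }u,v}\min(s_{k(S)},t).$$

**Step 4: the load on one edge.** We show that
$$\mathbf E[G_{uv}(t)]\le C\ell^4K(t,\pi_u-\pi_v).\tag{7.7}$$
Taking $\mathbf E$ in (7.6) then gives (7.2).

Let $\sigma_h=s_k$ if $\mathcal P^h_k$ is the first partition of its chain which separates $u$ and $v$. Let $\sigma_h=0$ if there is none. Every $S\in\mathcal S_h$ separating $u,v$ has $s_{k(S)}\le\max(\sigma_h,\sigma_{2h})$. There are at most two such sets on each level, and at most $2\ell$ in all. So the inner sum in $G_{uv}(t)$ is at most
$$4\min(\sigma_h,\ell t)+4\min(\sigma_{2h},\ell t).$$

Write $d(h,s)=d_{h,s}(u,v)$. Lemma B.2 and monotonicity in $s$ give $\mathbf P(\sigma_h\ge s)\le C\ell^2g(d(h,s))$. By monotonicity in $h$, the sum over dyadic $h$ is bounded by an integral. Thus
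$$\mathbf E[G_{uv}(t)]\le C\ell^2\int_0^{\ell t}\!\int_0^\infty g(d(h,s))\,dh\,ds.\tag{7.8}$$

Put $z=(\pi_u-\pi_v)^*$ and $\Lambda=\log(4/\eta)\le C\ell$. In the average defining $d(h,s)$, the points $r<\eta s/4$ contribute at most $\eta/4$. So do the points with $z(r)<\eta h/4$. If $d(h,s)\ge\eta$, at least half of the average remains after removing both sets. Hence
$$g(d(h,s))\le\frac2s\int_{\eta s/4}^s\min\Big(\frac{z(r)}h,1\Big)1_{\{h\le4z(r)/\eta\}}\,dr.$$
The integral over $h$ of the inner integrand is $(1+\Lambda)z(r)$. Integrating also over $s$, the double integral in (7.8) is at most
$$2(1+\Lambda)\int_0^{\ell t}z(r)\min\Big(\Lambda,\log\frac{\ell t}r\Big)dr\ \le\ 2(1+\Lambda)\Big(\Lambda\int_0^tz(r)\,dr+\ell t\,z(t)\Big).$$
Here we split the integral at $t$ and used $\int_0^{\ell t}\log(\ell t/r)\,dr=\ell t$. Since $tz(t)\le K(t,\pi_u-\pi_v)$, the bound is at most $C\ell^2K(t,\pi_u-\pi_v)$. This proves (7.7), and with it part (i).

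**Step 5: lower bound.** We adapt the expander example of Leighton and Rao [18]. There is $\gamma>0$ such that, for infinitely many $n$, some 3-regular graph on $n$ vertices has $|\partial S|\ge\gamma\min(|S|,n-|S|)$ for all $S$.

Let $U,U'$ be independent uniform vertices, and put $X_v=1_{\{U=v\}}-1_{\{U'=v\}}$. Take $\varphi_v=0$ and $\varphi_e(t)=\min(t,q)$ with $q=2/(\gamma n)$. Then $|X(S)|$ is the indicator of an event of probability at most $q|\partial S|$, so (2.2) holds.

An allocation which meets the budgets $\alpha\varphi_j$ has $Y_v=0$ for all agents. It therefore carries one unit from $U$ to $U'$, and
$$E[\operatorname{dist}(U,U')]\le\sum_eE|Y_e|\le\frac{3n}2\,\alpha q=\frac{3\alpha}\gamma.$$
A ball of radius $r$ has at most $3\cdot2^r$ vertices, so the left-hand side is at least of order $\log n$. This proves (ii). $\square$

## 8 Examples

We write $\delta(\cdot\mid A)$ for the function which is $0$ on $A$ and $\infty$ elsewhere.

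**Example 8.1. Limited fungibility.** In the setting of corollary 2.4, suppose that entity $v$ may pay out, net, at most its surplus over a minimum capital $m_v\in\mathbb R$. This means $Y_v\ge X_v\wedge m_v$. The constraint is not law-invariant, so [10] does not apply.

Split $v$ into two agents. The first, still called $v$, has endowment $X_v\wedge m_v$ and function $F_v$. The second, $v'$, has endowment $(X_v-m_v)^+$ and function $\delta(\cdot\mid\{0\})$. Attach the original links to the primed agents, and add a link from $v'$ to $v$ with function $\delta(\cdot\mid L^p_+)$. This network encodes the constraint exactly.

A vector $z$ as in (C) has $z_{v'}=0$, $z_v\ge0$ and $\sum_vz_v=0$. It therefore vanishes on all agents and all new links, and (C) follows as in the proof of corollary 2.4. The second part of that proof applies to any network, and both parts of $X_v$ increase with $X_v$. So an optimum exists in which every position is an increasing Lipschitz function of the original endowments.

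**Example 8.2. Linear constraints with random bounds.** To impose $a\cdot Y\ge U$ a.s., with $a\in\mathbb R^N$ and $U\in L^p$, add an account with initial balance $a\cdot X-U$ and function $\delta(\cdot\mid L^p_+)$. Extend each $z\in H$ by the coordinate $a\cdot z$. This covers retentions tied to an agent's own loss, state-dependent caps and caps relative to another agent's share, which fall outside the improvement theorem of [6].

Theorem 2.3 (ii) improves each feasible allocation to a feasible one which is a Lipschitz function of the endowments and the bounds. Suppose in addition that the pool is otherwise frictionless and that every position has a lower bound in $L^p$. Then a vector $z$ as in (C) has non-negative agent coordinates with sum zero, so $z=0$. Optimal allocations thus exist for all proper l.s.c. law-invariant convex functions.

**Example 8.3. Condition (C) cannot be dropped.** This is a variant of example 6.5 in [10] in which all functions are l.s.c. Let $p=1$, $F_1=-E$ and $F_2=\mathrm{AVaR}_\beta$ with $0<\beta<1$. Agent 1 has no endowment, and the endowment $X$ of agent 2 is unbounded from below. A single link carries a payment $T\ge0$ from agent 2 to agent 1 at no cost. Raising $T$ by a constant violates (C).

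The total risk $-E[T]+\mathrm{AVaR}_\beta(X-T)$ is at least $-E[X]$, with equality only if $X-T$ is constant. No $T\ge0$ achieves this. However, the payments $T=(X+k)^+$ approach the bound as $k\to\infty$. So there is no optimal allocation.

**Example 8.4. Contracts computed from a sample.** Let $|X|\le1$, and let the $F_j$ be law-invariant, convex and Lipschitz on $L^1$. Let $\hat X_k$ have the empirical law of $k$ independent copies of $X$. With $\mathbf E$ the expectation over the sample, we claim that
$$\mathbf E\sup_{f\in\mathbb B}\big|F(f(\hat X_k))-F(f(X))\big|\le C'k^{-1/2},$$
where $C'$ depends only on $H$ and the Lipschitz constants.

By the quantile coupling, each $F_j$ is Lipschitz for the 1-Wasserstein distance between laws. This distance is translation invariant and equals the supremum of differences of integrals of 1-Lipschitz functions. It therefore suffices to bound the empirical process indexed by the functions $u\circ f_j$, where $f\in\mathbb B_0$ and $u$ is 1-Lipschitz on $[-\kappa,\kappa]$ with $u(0)=0$. The functions $u$ have entropy $O(\varepsilon^{-1})$. By theorem 2.5, the whole class has entropy $O(\varepsilon^{-1}\log\varepsilon^{-1})$ in the uniform norm. The square root of this bound is integrable at $0$, so Dudley's entropy bound [25, theorem 2.14.1] gives the claim.

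Hence a rule in $\mathbb B$ which is optimal for the sample has expected excess risk $O(k^{-1/2})$ under the true law. The exponent does not depend on the number of agents.

## A Law-invariant Convex Functions on $L^p$

Let $\rho:L^p\to(-\infty,\infty]$ be proper, l.s.c., law-invariant and convex. We use the known fact [10, appendix B] that
$$U\succeq_cZ\quad\text{implies}\quad\rho(U)\le\rho(Z).\tag{A.1}$$

**Lemma A.1.** *If $Z_k,Z\in L^p$ and $Z_k\to Z$ in $L^1$, then $\rho(Z)\le\liminf_k\rho(Z_k)$.*

*Proof.* For a finite $\sigma$-algebra $\mathcal G$, the sequence $E[Z_k\mid\mathcal G]$ converges uniformly to $E[Z\mid\mathcal G]$. Lower semi-continuity and (A.1) give $\rho(E[Z\mid\mathcal G])\le\liminf_k\rho(Z_k)$. Now choose finite $\mathcal G_i$ with $E[Z\mid\mathcal G_i]\to Z$ in $L^p$, which is possible also for $p=\infty$, and use lower semi-continuity again. $\square$

## B Two Lemmas on Partitions

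Let $W$ be a finite set with $|W|\ge2$, and let $\ell$, $\eta$ and $g$ be as in section 7. A *chain* is a sequence of partitions $\mathcal P_0=\{W\},\mathcal P_1,\dots,\mathcal P_m$, each refining the previous one. The first lemma is the heavy path decomposition of Sleator and Tarjan [24].

**Lemma B.1.** *For every chain there are a point $o\in W$ and a family $\mathcal S$ of subsets of $W$ with the following properties.*

*(i) Each $S\in\mathcal S$ has a level $k(S)\ge1$ with $S\in\mathcal P_{k(S)}$, and two points $a_S,b_S$ in a common cell of $\mathcal P_{k(S)-1}$.*

*(ii) Each $v$ lies in at most $\log_2|W|$ sets of $\mathcal S$.*

*(iii) For each $v$ there is $\bar v$ in the same cell of $\mathcal P_m$ such that every function $D$ from $W$ to a vector space satisfies*
$$D_{\bar v}=D_o+\sum_{S\in\mathcal S,\ S\ni v}(D_{a_S}-D_{b_S}).$$

*Proof.* For each cell $A\in\mathcal P_{k-1}$, call one largest cell of $\mathcal P_k$ inside $A$ heavy, and call the others light. Choose a centre in each cell of $\mathcal P_m$, and give each earlier cell the centre of its heavy subcell.

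Let $o$ be the centre of $W$, and let $\mathcal S$ consist of the light cells. For a light cell $S$ inside $A$, let $a_S$ and $b_S$ be the centres of $S$ and $A$. This gives (i). Property (ii) holds because $|S|\le|A|/2$. Telescoping along the centres of the cells containing $v$ gives (iii). $\square$

The second lemma uses the random balls of Bartal [3]. Splitting a cell only when necessary, and always cutting off a small part, is a device from dynamic graph algorithms; see Forster et al. [12].

**Lemma B.2.** *Let $d_1\le\dots\le d_m$ be pseudometrics on $W$. There is a random chain such that, for $1\le k\le m$, all cells of $\mathcal P_k$ have $d_k$-diameter less than $1$, and*
$$\mathbf P(\mathcal P_k\text{ separates }u\text{ and }v)\le C\ell^2g(d_k(u,v))\qquad\text{for all }u,v\in W.$$

*Proof.* Let $\delta_k$ be the shortest path pseudometric on the complete graph with edge lengths $g(d_k(u,v))$. It increases with $k$, and
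$$\delta_k\le g(d_k),\qquad d_k\le\delta_k+(|W|-1)\eta<\delta_k+\tfrac12.$$

At stage $k$, start from $\mathcal P_{k-1}$ and repeat the following as long as some cell $A$ has $\delta_k$-diameter greater than $1/2$. Such a cell contains two disjoint closed balls of radius $1/4$, taken within $A$. So one of them, with centre $x$, has at most $|A|/2$ points. Draw a new independent radius $r\in[0,1/4]$ with density proportional to $e^{-\lambda r}$, where $\lambda=4\log|W|$. Split $A$ into the ball $\{y\in A\mid\delta_k(x,y)\le r\}$ and the rest.

The partition left at the end of the stage is $\mathcal P_k$, and its cells have $d_k$-diameter less than $1$. Over all stages there are at most $|W|-1$ splits.

The density of $r$ is decreasing, and its value at $a\in[0,1/4]$ is
$$\lambda\Big(\mathbf P(r\ge a)+\frac1{|W|-1}\Big).$$
Consider a split at a stage $i\le k$ of a cell containing both $u$ and $v$. Put $a=\min(\delta_i(x,u),\delta_i(x,v))$. The split separates $u$ and $v$ only if $a\le r<a+\delta_k(u,v)$. Given the past, this has probability at most
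$$\lambda\,\delta_k(u,v)\Big(\mathbf P(\text{the ball contains }u\text{ or }v\mid\text{past})+\frac1{|W|-1}\Big).$$
If the ball contains both points, their common cell is at least halved. If it contains exactly one, they are separated for good. So among the splits considered, the ball contains $u$ or $v$ at most $\ell$ times. Summing over these splits and taking expectations bounds the probability of separation by $\lambda(\ell+1)\delta_k(u,v)$. $\square$
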